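\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
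\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{A Short Proof of the Rank-Dependent RIP Bound\\ for Semidefinite Programming in Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix sensing problem asks for a low-rank matrix given linear measurements of it, and semidefinite programming (SDP) is a standard way to solve it. Yalcin, Ma, Lavaei, and Sojoudi proved that SDP succeeds under a bound on the restricted isometry constant that rises from $1/2$ to $1$ as the rank $r$ approaches half of the dimension $n$. Their proof passes through a chain of auxiliary semidefinite programs and imports the constant $1/2$ from Cai and Zhang. In this paper, we prove the whole theorem from first principles in about one page. First, we turn a failure of SDP into a vector equation $\bB\bh=\bh$. Second, we multiply this equation by two explicit vectors and obtain, for $n>2r$, recovery under $\delta_{2r}<\max\{1/\sqrt2,\,r/(n-r)\}$, which contains the original bound. Third, as a separate extension, we use one more test vector to find the exact threshold for $2r<n\le(2+\sqrt2)r$.
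\end{abstract}

\section{Introduction}

Recommender systems, phase retrieval, and state estimation all call for reconstructing a low-rank matrix from indirect observations. In the symmetric matrix sensing problem, the ground truth is a positive semidefinite matrix $\bM^*\in\RR^{n\times n}$ of rank at most $r$, where $1\le r\le n$. One knows a linear operator $\cA:\RR^{n\times n}\to\RR^d$ and the vector $\cA(\bM^*)$, and wants to find $\bM^*$.

The rank constraint is usually handled in one of two ways. The semidefinite programming (SDP) approach minimizes a convex substitute for the rank \citep{recht2010}. The Burer-Monteiro (B-M) approach searches over matrices $\bX\bX^T$ with $\bX\in\RR^{n\times r}$ \citep{burer2003}. \citet{yalcin2022} compared the two. Besides giving families of instances on which only one method succeeds, they proved a general guarantee for SDP that improves with the rank. That guarantee is the subject of this paper.

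\subsection{Problem Formulation}

The SDP approach solves
\begin{equation}\label{eq:sdp}
\min_{\bM\in\RR^{n\times n}}\ \tr(\bM)\qquad\text{s.t.}\quad \cA(\bM)=\cA(\bM^*),\quad \bM\succeq0 .
\end{equation}
We say that SDP \emph{recovers} $\bM^*$ if $\bM^*$ is the unique solution of \eqref{eq:sdp}. Thus, recovery fails exactly when some feasible $\bM\ne\bM^*$ has $\tr(\bM)\le\tr(\bM^*)$.

\subsection{Background and Related Work}

Guarantees for \eqref{eq:sdp} are commonly stated through the restricted isometry property (RIP).

\begin{definition}[RIP]\label{def:rip}
The operator $\cA$ satisfies $\delta_{2r}$-RIP, where $\delta_{2r}\in[0,1)$, if every $\bX\in\RR^{n\times n}$ of rank at most $2r$ obeys
\[
(1-\delta_{2r})\|\bX\|_F^2\le\|\cA(\bX)\|^2\le(1+\delta_{2r})\|\bX\|_F^2 .
\]
\end{definition}

\citet{cai2013} showed that $\delta_{2r}<1/2$ ensures recovery, and later raised the constant to $1/\sqrt2$ \citep{cai2014}. For nuclear norm minimization, no larger constant works in all dimensions \citep{davies2009,cai2014}, and the same threshold governs the matrix LASSO \citep{zhang2026}. Theorem~4 of \citet{yalcin2022} takes the dimension into account. It states that SDP recovers $\bM^*$ if
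\begin{equation}\label{eq:ymls}
\delta_{2r}<\max\left\{\frac12,\ \frac{2r}{n+(n-2r)(2l-5)}\right\},\qquad l=\lceil n/r\rceil .
\end{equation}
The right-hand side tends to $1$ as $r$ approaches $n/2$, so the dimension-free results do not imply this theorem.

The simplest earlier proof of \eqref{eq:ymls} known to us has two unrelated parts. The constant term follows from \citet{cai2014}. They show by induction that the tail of the error is a convex combination of sparse vectors (see also \citealp{xu2013}), and insert this combination into a quadratic identity with two tuned parameters. For the rank-dependent term, \citet{yalcin2022} minimize the RIP constant over the operators for which recovery fails. They bound this minimum through three auxiliary semidefinite programs and solve the last one by Lagrangian duality.

We reuse several known ideas, and prove each in the form needed. Passing from matrices to vectors along the singular directions of the error is due to \citet{oymak2011}. Pairing a null vector with its largest entries is standard \citep{candes2008}, and \citet{andersson2014} gained by bounding the resulting diagonal and cross terms together. Our inequality \eqref{eq:greedy} is the classical greedy bound for the fractional knapsack problem, which is the dual form of the convex decomposition above. Our estimates on the eigenvalues of the error also appear in \citet{yalcin2022}.

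\subsection{Our Contributions}

\begin{enumerate}
\item We prove \eqref{eq:ymls} for all $n$ and $r$, including its constant term, using only the spectral theorem and the Cauchy-Schwarz inequality. No earlier recovery result is invoked. The proof has no auxiliary optimization problem, duality theorem, sparse convex decomposition, or parameter to tune.

\item The same proof gives $1/\sqrt2$ in place of $1/2$. This constant belongs to \citet{cai2014}, and our contribution is its short derivation.

\item We determine the exact RIP threshold of \eqref{eq:sdp} for $2r<n\le(2+\sqrt2)r$. This extension is not used in the proof of \eqref{eq:ymls}.
\end{enumerate}

\section{Notations}

We write $[n]=\{1,\dots,n\}$ and abbreviate $\delta_{2r}$ to $\delta$. Vectors and matrices are set in bold, and $\bI_n$ is the identity matrix. For a vector $\bx$, the Euclidean norm is $\|\bx\|$, the set of indices of nonzero entries is $\supp(\bx)$, and the entrywise sign is $\sign(\bx)$, with $\sign(0)=0$. The vector is $k$-sparse if $|\supp(\bx)|\le k$. For $S\subseteq[n]$, the vector $\bx_S\in\RR^n$ equals $\bx$ on $S$ and is zero elsewhere. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ is its norm, $\vecc(\cdot)$ stacks the columns, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. The relation $\bX\succeq0$ says that $\bX$ is symmetric and positive semidefinite. Expectation is denoted by $\EE$.

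\section{Success of the SDP Approach}

\subsection{From an Incorrect Solution to a Vector Equation}

Suppose that a feasible $\bM\neq\bM^*$ is at least as good as the ground truth. We only need the action of $\cA$ on matrices that are diagonal in an eigenbasis of $\bM^*-\bM$. In the next lemma, $\bh$ lists the rescaled eigenvalues of $\bM^*-\bM$, and $\bB$ measures how far $\cA$ is from an isometry on those matrices. All proofs are in the Appendices.

\begin{lemma}\label{lem:reduction}
Let $n>2r$. Suppose that $\cA$ satisfies $\delta_{2r}$-RIP and that SDP does not recover $\bM^*$. Then there are a symmetric matrix $\bB\in\RR^{n\times n}$ and a vector $\bh\in\RR^n$ with $|h_1|\ge\dots\ge|h_n|$ such that:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $\bB\bh=\bh$;
\item $|\bx^T\bB\by|\le\delta\|\bx\|\|\by\|$ whenever $|\supp(\bx)\cup\supp(\by)|\le2r$;
\item $\sum_{i\le r}h_i^2=r$, $\ \sum_{i>r}|h_i|\le r$, and $|h_i|\le1$ for all $i>r$.
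\end{enumerate}
\end{lemma}

\subsection{RIP Bound from Two Test Vectors}

Property (i) gives $\bB$ the eigenvalue $1$, while (ii) says that $\bB$ is small on sparse vectors. To compare them, we multiply (i) by a test vector. The obstacle is that $\bh$ need not be sparse, and there are two ways around it.

The first test vector is $\ba=\bh_{[r]}$. The quantity $\ba^T\bB\bh$ is linear in the last $n-r$ entries of $\bh$. By (iii), it does not decrease when these entries are replaced by $r$ well-placed signs, and then (ii) applies.

The second test vector is $\bw-\bc$, where $\bw=\bh_{[2r]}$ and $\bc=\bh-\bw$. The cross terms in $(\bw-\bc)^T\bB(\bw+\bc)$, which (ii) does not cover, cancel because $\bB$ is symmetric. Each test vector yields one term of the following bound.

\begin{proposition}\label{prop:tests}
Let $n>2r$. If $\bB$ and $\bh$ have the properties listed in Lemma~\ref{lem:reduction}, then $\delta\ge\max\{1/\sqrt2,\ r/(n-r)\}$.
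\end{proposition}

Lemma~\ref{lem:reduction} and Proposition~\ref{prop:tests} together give the main result.

\begin{theorem}\label{thm:main}
Let $\bM^*\succeq0$ have rank at most $r$, and let $\cA$ satisfy $\delta_{2r}$-RIP. Then $\bM^*$ is the unique solution of \eqref{eq:sdp} if $n\le2r$, or if $n>2r$ and
\begin{equation}\label{eq:main}
\delta_{2r}<\max\left\{\frac1{\sqrt2},\ \frac r{n-r}\right\}.
\end{equation}
In particular, $\bM^*$ is the unique solution whenever \eqref{eq:ymls} holds.
\end{theorem}

The proof is short for two reasons. A quadratic identity, as in \citet{cai2014}, involves a whole family of sparse vectors that average to the tail of $\bh$. A linear expression needs only one sparse vector, and sorting finds it. For the rank-dependent term, the cancellation of cross terms replaces all the auxiliary programs of \citet{yalcin2022}. That step needs $\bc$ to be $2r$-sparse, which costs nothing because $r/(n-r)$ exceeds $1/2$ only when $n<3r$.

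\section{Limits of the SDP Approach}

We now ask how much room is left in \eqref{eq:main}. For $n>2r$, put
\[
t=\frac r{n-r}\in(0,1),\qquad
\delta^*=\frac{1+t^2}{1+2t-t^2}=\frac{(n-r)^2+r^2}{n^2-2r^2}.
\]
We start with an instance on which SDP fails. It adapts the construction of \citet{davies2009}, a rescaled projection with a one-dimensional kernel.

\begin{example}\label{ex:fail}
Take the $n\times n$ matrices $\bM^*=\diag(\bI_r,\mathbf 0)$ and $\bM=\diag(\mathbf 0,t\bI_{n-r})$, both of trace $r$. Let $\bD=\bM^*-\bM$, so that $\|\bD\|_F^2=r(1+t)$, and define
\[
\cA(\bX)=\sqrt{1+\delta^*}\,\vecc\left(\bX-\frac{\langle\bX,\bD\rangle}{\|\bD\|_F^2}\,\bD\right).
\]
Since $\cA(\bD)=0$, SDP does not recover $\bM^*$. Now let $\bX\ne\mathbf 0$ have rank at most $2r$. Von Neumann's trace inequality $|\langle\bX,\bD\rangle|\le\sum_i\sigma_i(\bX)\sigma_i(\bD)$ and Cauchy-Schwarz give $\langle\bX,\bD\rangle^2\le r(1+t^2)\|\bX\|_F^2$. Hence
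\[
1+\delta^*\ \ge\ \frac{\|\cA(\bX)\|^2}{\|\bX\|_F^2}\ \ge\ (1+\delta^*)\left(1-\frac{1+t^2}{1+t}\right)=1-\delta^*,
\]
so $\cA$ satisfies RIP with $\delta_{2r}=\delta^*$.
\end{example}

A third test vector shows that this example is the worst case when the rank is high.

\begin{theorem}\label{thm:sharp}
Let $2r<n\le(2+\sqrt2)r$. If $\cA$ satisfies $\delta_{2r}$-RIP with $\delta_{2r}<\delta^*$, then SDP recovers every $\bM^*\succeq0$ of rank at most $r$. For every such $n$ and $r$, recovery can fail when $\delta_{2r}=\delta^*$.
\end{theorem}

To our knowledge, the sufficiency part is new. For $n=5r/2$, for instance, the bounds in \eqref{eq:ymls} and \eqref{eq:main} are $2/3$ and $1/\sqrt2$, and the exact threshold is $13/17$.

\section{Conclusions}

We gave an elementary proof of the RIP guarantee of \citet{yalcin2022} for the SDP approach to matrix sensing. A failure of SDP produces the equation $\bB\bh=\bh$, and each term of the guarantee comes from multiplying this equation by one explicit vector. The proof also yields the constant $1/\sqrt2$ of \citet{cai2014}, and a third test vector gives the exact threshold for $2r<n\le(2+\sqrt2)r$. We have not determined the exact threshold for each pair $(n,r)$ with larger $n/r$.

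\appendix
\section{Appendices}

\subsection{Proof of Lemma \ref{lem:reduction}}

\begin{proof}
Take a feasible $\bM\ne\bM^*$ with $\tr(\bM)\le\tr(\bM^*)$. Write
\[
\bM^*-\bM=\alpha\sum_{i=1}^nh_i\bu_i\bu_i^T,\qquad|h_1|\ge\dots\ge|h_n|,
\]
where the $\bu_i$ are orthonormal and $\alpha>0$ is chosen so that $\sum_{i\le r}h_i^2=r$. Let $\mathbf\Phi\in\RR^{d\times n}$ have the columns $\cA(\bu_i\bu_i^T)$, and set $\bB=\bI_n-\mathbf\Phi^T\mathbf\Phi$.

(i) Feasibility gives $\mathbf\Phi\bh=0$, so $\bB\bh=\bh$.

(ii) If $\bx$ is $2r$-sparse, then $\sum_ix_i\bu_i\bu_i^T$ has rank at most $2r$ and Frobenius norm $\|\bx\|$, so RIP gives $|\bx^T\bB\bx|\le\delta\|\bx\|^2$. Since $\bB$ is symmetric, each of its $2r\times2r$ principal submatrices has spectral norm at most $\delta$, which is (ii).

(iii) The matrix $\bM^*-\bM$ is negative semidefinite on the kernel of $\bM^*$, so at most $r$ of the $h_i$ are positive. The trace condition says that $\sum_ih_i\ge0$, so these entries carry at least half of $\sum_i|h_i|$. The $r$ entries of largest magnitude carry at least as much. Hence, by Cauchy-Schwarz,
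\[
\sum_{i>r}|h_i|\le\sum_{i\le r}|h_i|\le r .
\]
Finally, $h_i^2\le\frac1r\sum_{j\le r}h_j^2=1$ for $i>r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tests}}

\begin{proof}
\emph{First test vector.} Let $\ba=\bh_{[r]}$ and $\bg=\bB\ba$. Let $T$ consist of $r$ indices $i>r$ with the largest values of $|g_i|$, and put $\theta=\min_{i\in T}|g_i|$. By (iii),
\begin{equation}\label{eq:greedy}
\sum_{i>r}g_ih_i\ \le\ \theta\sum_{i>r}|h_i|+\sum_{i\in T}(|g_i|-\theta)|h_i|\ \le\ \theta r+\sum_{i\in T}(|g_i|-\theta)\ =\ \sum_{i\in T}|g_i| .
\end{equation}
Thus $\bg^T\bh\le\bg^T\bz$ for $\bz=\ba+\sign(\bg_T)$. Both $\ba$ and $\bz$ are supported in $[r]\cup T$, with $\|\ba\|^2=r$ and $\|\bz\|^2\le2r$. By (i) and (ii),
\[
r=\ba^T\bh=\ba^T\bB\bh\le\ba^T\bB\bz\le\delta\sqrt r\sqrt{2r}.
\]
Therefore $\delta\ge1/\sqrt2$.

\emph{Second test vector.} If $n\ge3r$, then $r/(n-r)\le1/2$ and we are done. Otherwise, $\bw=\bh_{[2r]}$ and $\bc=\bh-\bw$ are both $2r$-sparse. By (i), the symmetry of $\bB$, and (ii),
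\begin{equation}\label{eq:second}
\|\bh\|^2-2\|\bc\|^2=(\bw-\bc)^T\bB\bh=\bw^T\bB\bw-\bc^T\bB\bc\le\delta\|\bh\|^2 .
\end{equation}
By (iii), $\sum_{i>r}h_i^2\le\sum_{i>r}|h_i|\le r=\sum_{i\le r}h_i^2$, so the last $n-r$ entries of $\bh$ carry at most half of $\|\bh\|^2$. The vector $\bc$ keeps the $n-2r$ of these entries that are smallest in magnitude, so
\[
\|\bc\|^2\le\frac{n-2r}{n-r}\cdot\frac{\|\bh\|^2}2 .
\]
Substituting this into \eqref{eq:second} gives $\delta\ge1-\frac{n-2r}{n-r}=\frac r{n-r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $n\le2r$, then RIP applies to every matrix. Hence $\cA$ is injective and $\bM^*$ is the only feasible point. If $n>2r$, a failure of recovery contradicts \eqref{eq:main}, by Lemma~\ref{lem:reduction} and Proposition~\ref{prop:tests}. In this case we also have $l\ge3$, so $n+(n-2r)(2l-5)\ge2(n-r)$, and \eqref{eq:ymls} implies \eqref{eq:main}.
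\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Example~\ref{ex:fail} proves the second claim. For the first, suppose that recovery fails. Take $\bB$ and $\bh$ from Lemma~\ref{lem:reduction}, and let $\ba=\bh_{[r]}$ and $\bv=\bh-\ba$. We show that $\delta\ge\delta^*$.

Following \citet{cai2014}, we write $\bv$ as the mean of a random $r$-sparse vector $\by$ supported outside $[r]$. There are two ways to do so.
\begin{itemize}
\item Inequality \eqref{eq:greedy} holds for every $\bg\in\RR^n$, with $T$ chosen from $\bg$ as before. So no hyperplane strictly separates $\bv$ from the set of $r$-sparse vectors in $\{0,\pm1\}^n$ supported outside $[r]$. Hence $\bv$ lies in their convex hull, which gives a $\by$ with $\EE\|\by\|^2\le r$.
\item If $S$ is a uniformly random $r$-element subset of $[n]\setminus[r]$, then $\by=\bv_S/t$ has mean $\bv$ and $\EE\|\by\|^2=\|\bv\|^2/t$.
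\end{itemize}
Choose the one with the smaller second moment, and write $\EE\|\by\|^2=\beta r$. Then $0\le\beta\le1$ and $\|\bv\|^2\ge t\beta r$.

Let $\by'$ be an independent copy of $\by$. Since $\by-\by'$ is $2r$-sparse, (ii) gives
\[
\EE[\by^T\bB\by]-\bv^T\bB\bv=\tfrac12\,\EE[(\by-\by')^T\bB(\by-\by')]\ge-\delta(\beta r-\|\bv\|^2)\ge-\delta(1-t)\beta r .
\]
By (i), $\ba^T\bB(\ba+\bv)=r$ and $\bv^T\bB(\ba+\bv)=\|\bv\|^2$. Therefore
\begin{equation}\label{eq:moments}
\EE[\ba^T\bB(\ba+\by)]=r,\qquad\EE[\by^T\bB(\ba+\by)]\ge t\beta r-\delta(1-t)\beta r .
\end{equation}

Put $p=1+2t-t^2$, $q=t^2+2t-1$, and $\rho=1+t^2$, so that $\delta^*=\rho/p$. The assumption on $n$ means that $\sqrt2-1\le t<1$, so $q\ge0$ and $p>\rho$. The third test vector is $p\ba+q\by$. By (ii) and the inequality of arithmetic and geometric means,
\[
(p\ba+q\by)^T\bB(\ba+\by)\le\delta\left(\frac{\|p\ba+q\by\|^2}{2\rho}+\frac{\rho\|\ba+\by\|^2}2\right).
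\]
Taking expectations, using \eqref{eq:moments} and $\ba^T\by=0$, and dividing by $r$, we obtain
\[
p+qt\beta\le\delta\left(q(1-t)\beta+\frac{p^2+q^2\beta}{2\rho}+\frac{\rho(1+\beta)}2\right).
\]
Both sides are affine in $\beta$, so the inequality also holds at one of the endpoints $\beta=0$ and $\beta=1$. At $\beta=0$, it gives $\delta\ge2p\rho/(p^2+\rho^2)\ge\rho/p$. At $\beta=1$, the identities
\[
p+qt=(1+t)\rho,\qquad p^2+q^2=2\rho^2,\qquad q(1-t)+2\rho=(1+t)p
\]
reduce it to $\rho\le\delta p$. In both cases, $\delta\ge\delta^*$.
\end{proof}

\end{document}
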